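# Abstaining without Harm to Any Intersectional Group: A Sharp Exchange Rate for Unpredictable Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

How often must a classifier abstain in order to be fair while leaving no group less accurate than under a baseline? Yin et al. studied this question for disjoint groups and an integer program that sees the labels. We study randomized classifiers that see the protected attributes but not the label, and we protect every intersection of at most $w$ out of $m$ categorical attributes.

Let $\delta^*$ be the least abstention rate that gives fairness without harm. Let $t^*$ be the least worst-group accuracy loss of a fair classifier that never abstains. Suppose that the baseline beats chance on every group and that the disparity tolerance is positive. Suppose also that the attributes are *unpredictable*: each takes each of its values with probability at least $p$ given the earlier ones. For every such distribution, under Demographic Parity, Equal Opportunity or Equalized Odds, we prove
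$$c\,t^*\le\delta^*\le C\,t^*\log^w(e/t^*).$$
The constants depend on $w$, $p$, the baseline's margin over chance, the tolerance and the smallest conditioning probability, but not on $m$.

For Demographic Parity, the logarithmic factor is necessary even for independent attributes. Without unpredictability, $\delta^*/t^*$ can be of order $m^w$. We also give a learner that meets the fairness and no-harm constraints on the population with high probability and no slack. It approaches the upper bound, with $t^*$ taken over mixtures from a VC class, using a number of examples logarithmic in $m$.

## 1 Introduction

A classifier that can pass some cases to a person has a way out of the trade-off between fairness and accuracy. Yin et al. [1] made this precise. They ask for a rule that meets a parity constraint and abstains rarely. On the cases it decides, the rule must also be as accurate in every group as a given baseline. Because reviewers' time is limited, the central question is how much abstention this takes.

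The feasibility theorems of [1] concern disjoint groups and an integer program that knows every label. The model trained to imitate that program is evaluated only empirically. Audits, however, also examine intersections, such as older women in one region [2]. With $m$ attributes there are on the order of $m^w$ intersections of $w$ attributes. Repairing one can hurt another, and repairing each separately could multiply the workload by $m^w$.

This paper shows that the number of groups need not enter the abstention rate. We assume observed attributes, a baseline that beats chance on every group, and a positive disparity tolerance.

- **Feasibility.** For every distribution with unpredictable attributes, the required abstention rate equals the accuracy price of fairness $t^*$, up to constants and a factor $\log^w(e/t^*)$ (Theorem 4.2).
- **Sharpness.** Under Demographic Parity this factor is necessary. Without unpredictability, an accuracy price of $O(m^{-w})$ can force a constant abstention rate (Theorem 4.3).
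- **Guarantees on new data.** A two-stage learner satisfies both constraints on the population with high probability. For unpredictable attributes and a VC class, it approaches the corresponding abstention bound with a number of examples logarithmic in $m$ (Theorem 4.6).

| Work | Overlapping groups | Parity guarantee | No-harm guarantee |
|---|---|---|---|
| Yin et al. [1] | no | on the training sample | on the training sample |
| Schreuder and Chzhen [5] | no | on the population, up to sampling error | none |
| Multi-group learning [9–13] | yes | none | up to additive slack |
| This paper | yes | on the population | on the population, no slack |

### 1.1 Related Work

**Fair Abstention.** Deferral has been used to improve fairness in [3, 4, 5], and it can also enlarge disparities [6]. Casacuberta and Kanade [7] study selective classification for rich families of groups through multicalibration. The closest work is [1], whose constraints we adopt. The idea that abstaining where two good classifiers disagree pays for their difference in error is due to Bousquet and Zhivotovskiy [8], who treat a single population.

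**Overlapping Groups.** Multi-group learners compete with a benchmark on every group up to an additive error [9, 10, 11]. Recent sample bounds appear in [12, 13]. Globus-Harris, Kearns and Roth [14] obtain approximately harmless updates by returning groups to earlier models, as our pruning step also does. Our merging step is the sleeping-experts method of [9, 11], with the weight update of [15].

**Decision Lists.** Our covering lemma is a form of decision-list compression. Building on the sunflower-based DNF sparsification of [16], Lovett, Wu and Zhang [17] used random restrictions to show that, on uniform bits, a width-$w$ decision list is $\alpha$-close to one with $(2+\log(1/\alpha)/w)^{O(w)}$ rules. We need the exponent to be exactly $w$, and we need dependent attributes. We obtain both by combining a random restriction with Shearer's inequality [18].

## 2 Preliminaries and Overview

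Let $(X,Y)\sim P$ with $Y\in\{0,1\}$. The features $X$ include protected attributes $Z=(Z_1,\dots,Z_m)$, each taking values in a finite set. A *group of order at most $w$* is an event that fixes at most $w\ge1$ attributes. Unless stated otherwise, $\mathcal G$ is any nonempty family of such groups, each of positive probability. The baseline is a binary classifier $h$, with group errors $e_g=P(h(X)\ne Y\mid g)$.

A *policy* $\pi$ maps $X$ and independent random coins to $\{0,1,\bot\}$, where $\bot$ denotes abstention. A *classifier* is a policy that never abstains. Policies can both abstain and flip the baseline's prediction, as in [1].

**Definition 2.1.** A law $Q$ of $Z$ is *$p$-unpredictable* if $Q(Z_i=v\mid Z_1,\dots,Z_{i-1})\ge p>0$ for all $i$ and all values $v$ of $Z_i$. The attributes are *$(p,\Delta)$-unpredictable* if their law is pointwise at most $e^\Delta Q$ for some such $Q$.

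The first condition is that of Santha and Vazirani [19]. It allows strong correlations. For example, it holds if the attributes are independent given an arbitrary latent variable, with all conditional probabilities at least $p$. Every law on $m$ bits is $(1/2,\,m\ln2)$-unpredictable.

**Overview.** Start from a fair classifier $f$ that is almost as accurate as $h$. Where the two disagree, exactly one is right. So in each group, either the disagreements are few, or both classifiers err on about half of them. In the first case the group can return to $h$. In the second, abstaining on a few random disagreements repays its loss.

If all groups use the same random number, their repairs overlap. To measure the total cost, define the *cells* of a list of groups $g_1,\dots,g_r$ as $A_j=g_j\setminus\bigcup_{i<j}g_i$, and let
$$\Lambda(s)=\max_{\text{lists from }\mathcal G}\ \sum_j\min\{s,P(A_j)\}.$$
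The obvious bound is $\Lambda(s)\le|\mathcal G|s$. For $(p,\Delta)$-unpredictable attributes we will replace $|\mathcal G|$ by
$$K(s)=\left(\frac{e\,(w+\Delta+\ln(1/s))}{pw}\right)^{w},\qquad 0<s\le1 .$$
We read $sK(s)$ as $0$ at $s=0$.

## 3 Method

### 3.1 Problem Formulation

**Disparity.** As in [1], rates are computed over all members of a group, including deferred ones.

- Demographic Parity (DP) compares $P(\pi=1\mid g)$ across groups.
- Equal Opportunity (EOp) compares $P(\pi=1\mid g,Y=1)$.
- Equalized Odds (EOd) compares both that rate and $P(\pi=0\mid g,Y=0)$.

A policy's *disparity* is the largest difference between two groups. The policy is *fair* if its disparity is at most $\varepsilon\in(0,1]$. Let $\mu>0$ be a lower bound on the probability of every conditioning event of the chosen notion. For DP with $\Delta=0$, one can take $\mu=p^w$.

**No Harm.** A policy is *harmless* if, for every $g\in\mathcal G$,
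$$P(\pi\notin\{Y,\bot\}\mid g)\le e_g\,P(\pi\ne\bot\mid g).$$
This is the constraint of [1] with zero slack.

**Abstention Rate and Accuracy Price.** We compare
$$\delta^*=\inf_{\pi\text{ fair, harmless}}\ \max_g P(\pi=\bot\mid g),\qquad 
t^*=\inf_{f\text{ fair classifier}}\ \max_g\big(P(f\ne Y\mid g)-e_g\big)_+ .$$

**Safety.** Fix $\gamma\in(0,1/2]$. Let $\ell(a,y)=1[a\ne y]$ for $a\in\{0,1\}$, and let $\ell(\bot,y)=1/2-\gamma$. The *excess* of $\pi$ on an event $E$ is $\mathbb E[(\ell(\pi,Y)-\ell(h,Y))1_E]$. A policy is *safe* if its excess on every group is at most zero.

If $e_g\le1/2-\gamma$ for all $g$, a safe policy is harmless, because
$$P(\pi\notin\{Y,\bot\}\mid g)\le e_g-(1/2-\gamma)P(\pi=\bot\mid g)\le e_gP(\pi\ne\bot\mid g).$$
Safety also accounts for the deferred cases. If reviewers err on at most a fraction $1/2-\gamma$ of a group's deferrals, the whole system is at least as accurate as $h$ on that group.

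### 3.2 Two-Stage Procedure

The inputs are $h,\mathcal G,\varepsilon,\gamma,\mu$, parameters $\rho,\beta\in(0,1)$, and a class $\mathcal F$ of binary classifiers. The class has VC dimension $d$ and contains a constant classifier. The procedure is not told $p$, $\Delta$ or the accuracy price.

**Stage I: Fitting a Fair Classifier.** Draw a sample large enough to estimate the disparity and each difference $P(f\ne Y\mid g)-e_g$ to within $\rho$, uniformly over finite mixtures $f$ from $\mathcal F$. Among mixtures with empirical disparity at most $\varepsilon+\rho$, choose one that minimizes the largest empirical difference.

**Stage II: Removing the Harm.** Treat the coins of $f$ as part of $X$, and let $D=\{f\ne h\}$. For events $E\subseteq D$, define
$$\mathrm{Harm}(E)=P(f\ne Y,E)-P(h\ne Y,E),$$
$$\mathrm{Gain}(E)=P(h\ne Y,E)-(\tfrac12-\gamma)P(E).$$
On $E$, following $f$ has excess $\mathrm{Harm}(E)$, and abstaining has excess $-\mathrm{Gain}(E)$. A *batch* consists of
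$$n=\big\lceil8\rho^{-2}\ln\big(32|\mathcal G|^2/(\beta\rho)\big)\big\rceil$$
fresh examples.

*Step 1: Prune.* Start with $R=D$ and all groups active. Repeat the following round.

1. From one batch, estimate $\mathrm{Gain}(R\cap g\cap g')$ for all $g,g'\in\mathcal G$. List as $g_1,\dots,g_r$ the active groups $g$ whose estimates are at most $5\rho$ for every $g'$.
2. From another batch, estimate $P(R\cap(g_1\cup\dots\cup g_j))$ for each $j$. Let $J$ be the first index whose estimate exceeds $2\rho$, or $J=r$ if there is none.
3. Retire $g_1,\dots,g_J$ in order, and remove their union from $R$. Stop if no estimate in item 2 exceeded $2\rho$.

Each group $g$ that remains active has a *witness* $g'$ whose estimate exceeded $5\rho$ in the last round. Outside the final $R$, the policy follows $h$.

*Step 2: Propose.* From one batch, compute estimates $\hat H_g$ of $\mathrm{Harm}(R\cap g)$ and $\hat P_g$ of $P(R\cap g)$. Set
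$$B=\frac{2\rho+\max_g(\hat H_g)_+}{\gamma},\qquad \lambda_g=\frac{B}{\max\{B,\hat P_g-\rho\}}.$$
Attach an independent uniform $U\in[0,1]$ to each case. Each active group $g$ proposes a rule $\phi_g$ on $R\cap g$:

- If $\lambda_g<1$, abstain when $U\le\lambda_g$ and follow $f$ otherwise.
- If $\lambda_g=1$, abstain inside the witness $g'$ and follow $h$ otherwise.

*Step 3: Merge.* Give each active group weight $1$, and process one batch in order. On $R$, the policy $\pi_i$ picks a group containing the case, with probability proportional to its weight before example $i$, and follows that group's proposal. If no group contains the case, it follows $f$.

If example $i$ lies in $R\cap g$, let $r_{i,g}$ be the loss of $\pi_i$ on it, averaged over the pick, minus the loss of $\phi_g$. Otherwise let $r_{i,g}=0$. Multiply the weight of $g$ by $1+\rho r_{i,g}/4$. The output $\pi$ is the uniform mixture of $\pi_1,\dots,\pi_n$.

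*Step 4: Thin.* From a fresh sample, estimate the disparity of $\pi$ to within $\rho$, and call the estimate $\hat\varepsilon$. Keep each decision independently with probability $\kappa=\min\{1,\varepsilon/(\hat\varepsilon+\rho)\}$, and abstain otherwise.

## 4 Theoretical Analysis: Feasibility for Intersectional Groups

**How much abstention does fairness without harm require, and can that amount be approached from data?** All proofs are in Appendix A. The parameters are:

| $w$ | $p,\Delta$ | $\gamma$ | $\varepsilon$ | $\mu$ |
|---|---|---|---|---|
| order of the groups | unpredictability | baseline's margin over chance | disparity tolerance | smallest conditioning probability |

### 4.1 Feasibility

The first result shows that only a few cells of any list can carry much probability.

**Lemma 4.1 (Covering).** *Let $Q$ be $p$-unpredictable. For every list of groups of order at most $w$ and every $q\in(0,1]$,*
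$$\sum_jQ(A_j)^q\le(pq)^{-w}.$$
*Consequently, for $(p,\Delta)$-unpredictable attributes, $\Lambda(s)\le sK(s)$ for all $s\in[0,1]$.*

**Theorem 4.2 (Abstention Rate and Accuracy Price).** *Suppose that the attributes are $(p,\Delta)$-unpredictable and that $e_g\le1/2-\gamma$ for all $g\in\mathcal G$. Under DP, EOp or EOd,*
$$\frac{\mu\varepsilon}{2}\,t^*\ \le\ \delta^*\ \le\ \frac{3}{\gamma\mu\varepsilon}\,t^*K(t^*).$$
*Under DP and EOp, the lower bound improves to $t^*\le\delta^*$.*

The comparison holds for each distribution separately. It needs no smoothness or margin condition on $P(Y\mid X)$, and the baseline need not be optimal or calibrated.

### 4.2 Sharpness

**Theorem 4.3 (Lower Bounds under DP).** *Fix $w\ge1$ and $0<\varepsilon\le1/4$. Let $\mathcal G$ contain all groups of order at most $w$ on $m$ binary attributes. There is $c=c(w,\varepsilon)>0$ such that, for all large $m$, each of the following holds for some instance with all $e_g\le1/4$ and $\mu=2^{-w-1}$.*

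*(a) The attributes are independent fair bits, $0<t^*\le2^{w-m}$, and $\delta^*\ge c\,t^*\ln^w(1/t^*)$.*

*(b) $t^*\le m^{-w}/c$ and $\delta^*\ge c$.*

Part (a) shows that the power of $\ln(1/t^*)$ in Theorem 4.2 is optimal. Since $\Delta=m\ln2$ is always allowed, part (b) shows the same for the power of $\Delta$. In both instances $Y$ is a function of $X$, so the bounds also hold for policies that see the labels.

Access to the attributes is necessary as well.

**Example 4.4.** Consider two hidden groups, one observed bit $V$, and the baseline $h=V$. In group 0, $P(V=1)=\tau\in(0,1/4]$ and $Y=V$. In group 1, $V$ is a fair bit, $Y=0$ when $V=0$, and $Y$ is a fair bit when $V=1$.

The constant classifier $0$ has no disparity and loses at most $\tau$ in either group. A harmless policy that sees only $V$ can never contradict $h$, because $h$ makes no errors in group 0. For DP with $\varepsilon=1/8$, it must therefore abstain on at least a quarter of group 1, however small $\tau$ is.

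### 4.3 Guarantees on New Data

Steps 1–3 repair any classifier, with no assumption on the distribution.

**Theorem 4.5 (Repair).** *Let $\mathcal G$ be any finite family of positive-probability events determined by $X$. Let $f$ be a classifier with $P(f\ne Y\mid g)\le e_g+t$ for all $g$, where $t\ge0$. With probability at least $1-\beta$, Steps 1–3 use at most $2\Lambda(\rho)/\rho+4$ batches and return a safe policy $\pi$ with*
$$P(\pi\ne f)\le\frac2\gamma\,\Lambda\big(t+2\Lambda(9\rho)+4\rho\big).$$

Safety is additive over disjoint groups. If $\mathcal G$ contains all groups of order at most $w$, safety therefore extends to every group described by a depth-$w$ decision tree on the attributes.

Let $t_{\mathcal F}$ be defined as $t^*$ is, with the infimum restricted to fair finite mixtures from $\mathcal F$.

**Theorem 4.6 (Fairness without Harm from Samples).** *Under the assumptions of Theorem 4.2, with probability at least $1-3\beta$, the two-stage procedure returns a policy that is fair and harmless under $P$. On the same event, its abstention rate in every group is at most*
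$$\frac{6\,t_{\mathcal F}K(t_{\mathcal F})+150\,\rho K(\rho)^2}{\gamma\mu\varepsilon},$$
*and the number of examples used is*
$$O\!\left(\frac{d+\ln(2|\mathcal G|/\beta)}{\mu^2\rho^2}+\frac{K(\rho)\ln(2|\mathcal G|/(\beta\rho))}{\rho^2}\right).$$

Here $\ln|\mathcal G|\le w\ln(1+m/p)$. For fixed $w,p,\Delta,\gamma,\mu,\varepsilon$ and $\beta$, the second term of the abstention bound therefore falls below $\alpha$ after $(d+\log m)\,\alpha^{-2}\,\mathrm{polylog}(1/\alpha)$ examples. Stage II runs in time polynomial in $|\mathcal G|$ and the sample size. We make no claim about the running time of Stage I.

## 5 Conclusion

For observed, unpredictable attributes, a better-than-chance baseline and a positive tolerance, the accuracy price of fairness determines the required abstention rate up to constants and a polylogarithmic factor. Under DP that factor is sharp. The number of attributes does not affect the bound, and it enters the sample size only logarithmically.

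The constants are large, and we have not optimized the logarithms in the sample bound or run experiments. The thinning step relies on the definition of disparity in [1]. For parity measured only on decided cases, Theorem 4.5 still limits how many decisions change, but we do not claim to meet the original tolerance exactly.

## Appendix A. Proof

### A.1 Notations and Basic Facts

The function $\Lambda$ is continuous, nondecreasing and subadditive, and $\Lambda(as)\le a\Lambda(s)$ for $a\ge1$. Each property holds for $s\mapsto\min\{s,P(A)\}$ and is preserved by sums and finite maxima.

On $D$, exactly one of $f$ and $h$ is wrong. Hence, for $E\subseteq D$,
$$\mathrm{Harm}(E)+2\,\mathrm{Gain}(E)=2\gamma P(E),\qquad|\mathrm{Gain}(E)|\le P(E).\tag{1}$$
A rule that abstains when $U\le\lambda$ and otherwise follows $f$ therefore has excess on $E$ equal to
$$(1-\lambda)\mathrm{Harm}(E)-\lambda\,\mathrm{Gain}(E)=(1-\lambda/2)\,\mathrm{Harm}(E)-\gamma\lambda P(E).\tag{2}$$

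Thinning with probability $\kappa$ multiplies the disparity by $\kappa$. It also multiplies both sides of each no-harm constraint by $\kappa$, so it preserves harmlessness. It adds at most $1-\kappa$ to each abstention rate.

**Lemma A.1.** *Let $E$ be an event determined by $X$. For the groups $g$ in some subfamily of $\mathcal G$, let $\lambda_g\in[0,1]$ satisfy $\lambda_gP(E\cap g)\le s$. Then the union of the events $E\cap g\cap\{U\le\lambda_g\}$ has probability at most $\Lambda(s)$.*

*Proof.* List the groups by decreasing $\lambda_g$. The union has probability $\sum_j\lambda_{g_j}P(E\cap A_j)$. Each term is at most $\min\{s,P(A_j)\}$. ∎

### A.2 Proof of Lemma 4.1

**An erasure inequality.** Let $\nu$ be a product law on finite alphabets that contain a symbol $*$. Let $\mathcal B$ be a set of strings that is closed under replacing symbols by $*$. Draw $\sigma\sim\nu$ and keep each coordinate independently with probability $q$. Replace the other coordinates by $*$ to obtain $\sigma'$. We claim that
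$$\Pr(\sigma'\in\mathcal B)\ge\nu(\mathcal B)^q.\tag{3}$$

Assume $\nu(\mathcal B)>0$, and let $\xi=\nu(\cdot\mid\mathcal B)$. Let $T$ be the set of kept coordinates, and use the subscript $T$ for projection onto them. By the chain rule and convexity of relative entropy,
$$\mathrm{KL}(\xi_T\|\nu_T)\le\sum_{i\in T}\mathbb E_\xi\,\mathrm{KL}\big(\xi(\sigma_i\mid\sigma_1,\dots,\sigma_{i-1})\,\|\,\nu_i\big).$$
Averaging over $T$ gives Shearer's inequality,
$$\mathbb E_T\,\mathrm{KL}(\xi_T\|\nu_T)\le q\,\mathrm{KL}(\xi\|\nu)=-q\ln\nu(\mathcal B).$$
Since $\xi_T$ is supported on $\mathcal B_T$, we also have $\mathrm{KL}(\xi_T\|\nu_T)\ge-\ln\nu_T(\mathcal B_T)$. Jensen's inequality now gives $\mathbb E_T\,\nu_T(\mathcal B_T)\ge\nu(\mathcal B)^q$. Finally, $\sigma_T\in\mathcal B_T$ implies $\sigma'\in\mathcal B$, which proves (3).

**A coupling.** Draw independent symbols $\sigma_1,\dots,\sigma_m$. The symbol $\sigma_i$ equals each value of $Z_i$ with probability $p$, and equals $*$ otherwise. Generate $Z$ in order. If $\sigma_i\ne *$, set $Z_i=\sigma_i$. Otherwise choose $Z_i=v$ with probability proportional to $Q(Z_i=v\mid Z_1,\dots,Z_{i-1})-p$.

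Then $Z\sim Q$, and $Z$ *extends* $\sigma$, meaning that the two agree wherever $\sigma$ is not $*$. Obtain $\sigma'$ from $\sigma$ by erasure, as above.

**Disjoint events.** View groups and cells as sets of attribute vectors. Let $S_j$ be the set of coordinates fixed by $g_j$. Let $E_j$ be the event that $\sigma'$ shows the values required by $g_j$ on all of $S_j$ and has an extension in $A_j$.

If $E_i$ occurs, every extension of $\sigma'$ lies in $g_i$, so none lies in $A_j$ for $j>i$. The events $E_j$ are therefore disjoint.

Let $\mathcal B_j$ be the set of strings on the coordinates outside $S_j$ that are extended by some member of $A_j$. This set is closed under erasure. By the coupling, the restriction of $\sigma$ lies in $\mathcal B_j$ with probability at least $Q(A_j)$.

All members of $A_j$ have the required values on $S_j$. So $E_j$ is the intersection of two independent events: $\sigma'$ shows those values on $S_j$, and its other coordinates form a string in $\mathcal B_j$. By (3),
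$$\Pr(E_j)\ge(pq)^{|S_j|}Q(A_j)^q\ge(pq)^wQ(A_j)^q.$$
Summing over $j$ proves the first statement.

For the second, let $s\in(0,1]$. Then
$$\sum_j\min\{s,P(A_j)\}\le s^{1-q}e^{q\Delta}\sum_jQ(A_j)^q\le s\,e^{q(\Delta+\ln(1/s))}(pq)^{-w}.$$
Choosing $q=w/(w+\Delta+\ln(1/s))$ bounds this by $sK(s)$. ∎

### A.3 Proof of Theorem 4.2

**Upper bound.** Fix $t>t^*$ and a fair classifier $f$ that loses at most $t$ in every group. Then $\mathrm{Harm}(D\cap g)\le t$ for all $g$. Set
$$\lambda_g=\min\{1,\ t/(\gamma P(D\cap g))\},$$
with $\lambda_g=1$ if the denominator is zero. Let $F$ be the union of the events $D\cap g\cap\{U\le\lambda_g\}$. By Lemma A.1,
$$P(F)\le\Lambda(t/\gamma)\le s:=\Lambda(t)/\gamma.$$

On $F$, let $\pi$ take the action in $\{0,1,\bot\}$ with the least conditional expected loss given $X$. Elsewhere let it follow $f$. Pointwise, the expected loss of $\pi$ is at most that of any rule that follows $f$ outside $F$. Fix a group $g$.

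- If $\lambda_g=1$, then $D\cap g\subseteq F$. Comparing with $h$ on $g$ shows that the excess of $\pi$ on $g$ is at most zero.
- If $\lambda_g<1$, compare with the rule that abstains on $D\cap g\cap\{U\le\lambda_g\}$ and otherwise follows $f$. By (2), the excess is at most $t-\gamma\lambda_gP(D\cap g)=0$.

Thus $\pi$ is safe, and hence harmless.

Each rate of $\pi$ differs from that of $f$ by at most $s/\mu$, so its disparity is at most $\varepsilon+2s/\mu$. Thin with $\kappa=\varepsilon/(\varepsilon+2s/\mu)$. The result is fair and harmless, and its abstention rate in each group is at most
$$\frac s\mu+\frac{2s}{\mu\varepsilon}\le\frac{3\Lambda(t)}{\gamma\mu\varepsilon}.$$
Let $t\downarrow t^*$ and apply Lemma 4.1.

**Lower bound.** Take a fair, harmless policy with all abstention rates at most $\delta$, and replace $\bot$ by $0$. The resulting classifier has error at most $e_g+\delta$ in group $g$. Its DP and EOp rates are unchanged, so $t^*\le\delta^*$ for those notions.

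Under EOd, each true negative rate rises by between $0$ and $\delta/\mu$. The disparity is thus at most $\varepsilon+\delta/\mu$. Mix in the constant classifier $0$ with weight $\delta/(\mu\varepsilon+\delta)$. This restores fairness and adds at most $\delta/(\mu\varepsilon)$ to each group's error. Hence $t^*\le2\delta^*/(\mu\varepsilon)$. ∎

### A.4 Proof of Theorem 4.3

**The attributes.** Let $k=m-1$ and $Z=(S,V)$, where $S$ is a fair bit independent of $V\in\{0,1\}^k$. Write $|V|$ for the number of ones in $V$. Take $\theta=0$ for part (a) and $\theta=\varepsilon2^{-w-3}$ for part (b). Draw $V$ as follows:

- with probability $1-2\theta$, uniformly from the cube;
- with probability $\theta$, uniformly from the vectors with $w-1$ ones;
- with probability $\theta$, uniformly from the vectors with $w$ ones.

Every group has probability at least $2^{-w-1}$. Put $M=P(|V|=w)$. For large $k$,
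$$P(|V|<w)\le M\le\varepsilon2^{-w-2}.\tag{4}$$
Let $a_1$ and $a_2$ be the probabilities of a single vector with $w-1$ and $w$ ones, respectively. Then $a_1\le ka_2$, so $\alpha:=a_1/(4ka_2)\le1/4$.

**The labels and classifiers.** Let $X=(S,V,U_0)$, with $U_0$ independent and uniform on $[0,1]$. For a parameter $r\in[0,\varepsilon]$, set
$$Y=1\iff S=1\ \text{ and }\ \big(|V|=w,\ \text{ or }\ |V|>w\text{ and }U_0\le r\big).$$
The baseline $h$ equals $Y$ except on $\{S=1,|V|=w-1\}$. By (4), every $e_g$ is at most $1/4$. The classifier $f$ equals $Y$ except on $\{S=1,|V|=w,U_0\le\alpha\}$.

By (4),
$$P(f=1\mid S=1)\ge r+(1-\alpha-2r)M\ge r+M/4.\tag{5}$$
The largest positive rate of $f$ over all groups is continuous in $r$. It is at most $\varepsilon/2$ at $r=0$, by (4), and exceeds $\varepsilon$ at $r=\varepsilon$, by (5). Choose $r$ so that it equals $\varepsilon$, and let $g^*$ be a group that attains it. Then $f$ is fair.

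**The accuracy price.** Neither classifier errs when $S=0$. Consider a group that does not require $S=0$, and that fixes $i$ ones and $j$ zeros of $V$. It allows $\binom{k-i-j}{w-i}$ vectors with $w$ ones.

If $i<w$, it also allows $\binom{k-i-j}{w-i-1}$ vectors with $w-1$ ones. The first count is at most $k$ times the second, and $\alpha a_2k\le a_1$. So $f$ is at least as accurate as $h$ on this group.

If $i=w$, the errors of $f$ in the group have probability $\alpha a_2/2$. Dividing by the probability of the group gives
$$t^*\le t:=2^w\alpha a_2=2^wa_1/(4k).$$

**The abstention rate.** The baseline makes no errors in $\{S=0\}$ or in any group that fixes $w$ ones of $V$. So a harmless policy almost surely makes no errors on $\{S=0\}\cup\{|V|\ge w\}$. This has two consequences. The policy outputs $1$ or $\bot$ whenever $Y=1$. Its positive rate in $\{S=0\}$ is zero, so if it is fair, its positive rate in $g^*$ is at most $\varepsilon$.

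Let $u=P(S=1,|V|=w\mid g^*)$. Since $P(Y=1\mid g^*)=\varepsilon+\alpha u$, a fair, harmless policy abstains on at least a fraction $\alpha u$ of $g^*$. Also, by (5) and the choice of $g^*$,
$$r+M/4\le\varepsilon=P(f=1\mid g^*)\le r+u.$$
Therefore
$$\delta^*\ge\frac{\alpha M}{4}=2^{-w-2}\binom kw\,t .$$

In part (a), $t=2^{w-k}/(4k)\le2^{w-m}$, and $\ln(1/t)\le k$ for large $k$. So $\delta^*\ge c\,t\ln^w(1/t)$. Since $\delta^*>0$, Theorem 4.2 gives $t^*>0$. The claim follows because $x\ln^w(1/x)$ is increasing on $(0,e^{-w})$.

In part (b), $\theta\le a_1\binom{k}{w-1}\le1$. So $t=O(k^{-w})$, and for large $k$,
$$\delta^*\ge\frac{\theta(k-w+1)}{16kw}\ge\frac{\theta}{32w}.\qquad∎$$

### A.5 Proof of Theorem 4.5

**Accuracy of the estimates.** Each batch in Steps 1–2 estimates at most $2|\mathcal G|^2$ means of variables in $[-1,1]$. These variables are fixed before the batch is drawn. By Hoeffding's inequality, all estimates in the first $\lfloor5/\rho\rfloor$ such batches are within $\rho$ of their means, except with probability at most
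$$(20|\mathcal G|^2/\rho)\,e^{-n\rho^2/2}\le5\beta/8.$$
Assume that they are. Every nonfinal round then removes probability more than $\rho$ from $R$. So Steps 1–2 use at most $2(1/\rho+1)+1\le5/\rho$ batches, and all their estimates are accurate.

List the retired groups in order of retirement, with cells $A_j$. The sets $D\cap A_j$ partition $D\setminus R$, where $R$ now denotes the final set. The cells of each nonfinal round contribute at least $\rho$ to $\sum_j\min\{\rho,P(A_j)\}$. There are thus at most $\Lambda(\rho)/\rho$ nonfinal rounds, which gives the stated number of batches.

**Pruning.** Fix a retired group $g_j$ and any $g\in\mathcal G$. Let $R_0$ be the remaining set at the start of the round that retires $g_j$. Then $\mathrm{Gain}(R_0\cap g_j\cap g)\le6\rho$. The groups retired before $g_j$ in that round cover a part of $R_0$ with probability at most $3\rho$. By (1),
$$\mathrm{Gain}(D\cap A_j\cap g)\le\min\{9\rho,P(A_j)\}.$$
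Summing over $j$ gives
$$\mathrm{Gain}((D\setminus R)\cap g)\le\Lambda(9\rho)\quad\text{for all }g\in\mathcal G.\tag{6}$$

Put $t'=t+2\Lambda(9\rho)$. By (1) and (6), $\mathrm{Harm}((D\setminus R)\cap g)\ge-2\Lambda(9\rho)$. Since $\mathrm{Harm}(D\cap g)\le t$,
$$\mathrm{Harm}(R\cap g)\le t'\quad\text{for all }g\in\mathcal G.\tag{7}$$

If $g$ is retired, then $D\cap g=(D\setminus R)\cap g$. So (1) and (6) give $2\gamma P(D\cap g)\le t'$. Lemma A.1, applied to the retired groups with $E=D$ and all $\lambda_g=1$, yields
$$P(D\setminus R)\le\Lambda(t'/(2\gamma)).\tag{8}$$

If $g$ is active with witness $g'$, the corresponding gain exceeded $4\rho$ at the start of the last round. That round removed probability at most $3\rho$. Hence
$$\mathrm{Gain}(R\cap g\cap g')\ge\rho.\tag{9}$$

**Proposals.** Each $\phi_g$ has excess at most $-\rho$ on $R\cap g$. If $\lambda_g=1$, this is (9). If $\lambda_g<1$, then $\lambda_gP(R\cap g)\ge B$, and (2) bounds the excess by
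$$(\hat H_g)_++\rho-\gamma B\le-\rho.$$

**Merging.** Put $\eta=\rho/4$. By the definition of $\pi_i$, the weighted sum of the $r_{i,g}$ over $g$ is zero. The total weight therefore never changes, and
$$\prod_{i=1}^n(1+\eta r_{i,g})\le|\mathcal G|.$$
Let $\bar r_{i,g}$ be the expectation of $r_{i,g}$ given the past. Since $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$, successive conditioning gives
$$\mathbb E\prod_{i=1}^n\frac{\exp(\eta\bar r_{i,g}-2\eta^2)}{1+\eta r_{i,g}}\le1.$$
Apply Markov's inequality and a union bound. With probability at least $1-\beta/4$, every active $g$ satisfies
$$\frac1n\sum_{i=1}^n\bar r_{i,g}\le2\eta+\frac{\ln(4|\mathcal G|^2/\beta)}{\eta n}\le\rho.$$
The left side is the excess of $\pi$ minus that of $\phi_g$, both on $R\cap g$. Outside $R$ the policy equals $h$. So its excess on every active group is at most zero. Retired groups do not meet $R$, so their excess is exactly zero. Thus $\pi$ is safe.

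**Distance from $f$.** On $R$, the policy can differ from $f$ only if $U\le\lambda_g$ for some active group $g$ containing the case. By (7) and $\gamma\le1/2$,
$$\lambda_gP(R\cap g)\le B+2\rho\le(t'+4\rho)/\gamma.$$
Lemma A.1 and (8) give
$$P(\pi\ne f)\le\Lambda\!\left(\frac{t'}{2\gamma}\right)+\Lambda\!\left(\frac{t'+4\rho}{\gamma}\right)\le\frac2\gamma\,\Lambda(t'+4\rho).$$
The total failure probability is at most $5\beta/8+\beta/4<\beta$. ∎

### A.6 Proof of Theorem 4.6

We use the standard VC theorem: under the usual measurability conditions, $O((d+\ln(1/\beta'))/a^2)$ examples estimate the probabilities of all events in a class of VC dimension at most $d$ to within $a$, with probability at least $1-\beta'$.

For each $g\in\mathcal G$ and $v,y\in\{0,1\}$, apply it to the events $\{f=v,Y=y\}\cap g$ with $f\in\mathcal F\cup\{h\}$. These have VC dimension at most $d+1$. Take $a$ to be a small constant multiple of $\mu\rho$, and take a union bound. By linearity, the estimates extend to mixtures. Every conditioning event has probability at least $\mu$, so every relevant conditional rate is estimated to within $\rho/2$.

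Stage I therefore succeeds with probability at least $1-\beta$, using the first term of the sample bound. Its output has disparity at most $\varepsilon+2\rho$ and loses at most $t_{\mathcal F}+2\rho$ in every group. The same number of examples makes the estimate in Step 4 accurate with probability at least $1-\beta$.

By Theorem 4.5, with probability at least $1-\beta$, Steps 1–3 return a safe, and hence harmless, policy $\pi$. By Lemma 4.1 they use at most $2K(\rho)+4$ batches. Since $K(\rho)\ge1$, we have $6\rho+2\Lambda(9\rho)\le24\rho K(\rho)$. The properties of $\Lambda$ in A.1 then give
$$s:=P(\pi\ne f)\le\frac2\gamma\Big(t_{\mathcal F}K(t_{\mathcal F})+24\rho K(\rho)^2\Big).$$

The disparity of $\pi$ is at most $\hat\varepsilon+\rho$, so the thinned policy is fair, and it remains harmless. Moreover, $\hat\varepsilon+\rho\le\varepsilon+4\rho+2s/\mu$. The final abstention rate in each group is therefore at most
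$$\frac s\mu+\frac{4\rho+2s/\mu}{\varepsilon}\le\frac{3s+4\rho}{\mu\varepsilon}\le\frac{6\,t_{\mathcal F}K(t_{\mathcal F})+150\,\rho K(\rho)^2}{\gamma\mu\varepsilon}.\qquad∎$$
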